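# Flooding belief propagation can fail far below the density evolution threshold of long spatially coupled LDPC codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling laws for spatially coupled LDPC codes on the erasure channel predict that, below the density evolution threshold, belief propagation decodes chains whose length is exponential in the number $M$ of bits per position. It is shown that this prediction does not extend to the binary symmetric channel. For every $K>1$ and all sufficiently small $q$, we design a coupled multi-edge-type ensemble with large but fixed degrees, no punctured bits, and rate within $4q$ of the capacity at crossover probability $q$. Its density evolution succeeds at $q$ for every chain length. Yet for almost every crossover probability in $[q/K,q]$, exact sum-product decoding with the undamped flooding schedule decodes only $\Theta(\ln M)$ positions, however many iterations it runs. The same updates in a different order decode exponentially many positions.

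**Keywords:** finite-length performance, spatially coupled LDPC codes, density evolution, decoding schedules

## I. Introduction

Spatially coupled low-density parity-check (SC-LDPC) codes reach the capacity of every binary-input memoryless symmetric channel under belief propagation (BP) [1], [2]. Such a code is a chain of $L$ positions with $M$ variable nodes (VNs) each. The capacity theorem concerns density evolution (DE), which lets $M\to\infty$ with $L$ and the number of iterations fixed. The decoding wave needs order $L$ iterations to cross the chain, whereas the usual justification of DE covers only order $\ln M$ iterations.

On the binary erasure channel (BEC), longer chains are described by scaling laws. Building on [3], the works [4]–[6] model the degree-one checks of the peeling decoder by Ornstein–Uhlenbeck processes. Stinner, Barletta and Olmos [7] showed that parallel peeling and BP recover the same bits at each step. They then replaced the peeling statistic by the progress per BP iteration, whose mean is given by DE. Their estimate of the failure probability has the form

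$$P_B\approx 1-e^{-\tau_{\rm eff}/\mu_0},\qquad \tau_{\rm eff}\propto L,\qquad \ln\mu_0\propto M(\epsilon^*-\epsilon)^2 ,\tag{1}$$

to leading order. Below the threshold $\epsilon^*$, exponentially long chains should thus be decodable.

This formulation does not refer to peeling, so it makes sense on noisy channels. There, scaling laws have been conjectured for uncoupled codes [3], [8], while the laws for coupled codes remain largely confined to the BEC [9].

We show that no law of the form (1) holds for all SC-LDPC ensembles on the binary symmetric channel (BSC). In our examples, even the threshold is wrong by an arbitrarily large factor once $L$ exceeds a multiple of $\ln M$. The decoder knows the channel and uses exact arithmetic without clipping. The failure is caused by the flooding schedule. This cannot happen on the BEC, where the final result does not depend on the order of the updates.

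The examples are specially designed high-rate ensembles with very large degrees, and the failure is proved for almost every noise level in an interval. Nothing is claimed about the regular $(l,r,L)$ ensembles of [7].

The closest rigorous work is by Korada and Urbanke [10]. For regular uncoupled ensembles, bounded messages and under further technical conditions, they prove that the limits in length and in iterations can be exchanged below threshold. Limit cycles of iterative decoders on particular graphs were exhibited in [11].

Our mechanism is an instability of the symmetry condition of DE. Such an instability was identified by Caltagirone, Krzakala and Zdeborová [12] in the state evolution of compressed sensing, where they also observed numerically that sequential updates remove it. Related oscillations were observed in group testing [13]. We prove that the instability develops on a sparse random graph, and that it then stops the decoding wave forever. The use of expansion to control unboundedly many iterations follows [14], [10].

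Section II gives the construction, and Section III the decoders and the main theorem. Section IV derives the mean evolution of BP for an unbounded number of iterations. Section V proves the failure. Three supporting proofs are in the appendices.

## II. SC-LDPC Code Construction

A *multi-edge-type ensemble* [15] has finitely many node types in fixed proportions. The sockets of each edge type are matched uniformly and independently. Parallel edges are treated as distinct edges. Lengths run through the multiples of a suitable integer. DE *succeeds* if its bit error probability tends to zero with the number of iterations.

### A. The Binary Symmetric Channel

For crossover probability $p$, put

$$\lambda=\ln\frac{1-p}{p},\qquad \varphi(x)=-\ln\tanh\frac x2,\qquad \beta=\varphi(\lambda)=-\ln(1-2p).$$

The function $\varphi$ is a decreasing involution of $(0,\infty)$. We have $\varphi(x)\ge2e^{-x}$, and $\varphi(x)=2e^{-x}(1+O(e^{-2x}))$ for large $x$.

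### B. Parameters

Fix $K>1$. Put $W=400K$, choose an integer $\kappa$ with $e^{\kappa/8}\ge10W$, and put $w_+=3e^\kappa$. For an integer $\rho$ and $x_0\in[1/K,1.1]$, define $k=\kappa\rho$ and

$$x(w)=x_0\Big(1+\frac w\rho\Big),\quad \tau=e^{-x(1)},\quad \psi(x)=\frac{\cosh x-\tau}{\sinh x},\quad G(w)=\psi(x(w))^k .$$

Note that $\psi(x)=1+(e^{-x}-\tau)/\sinh x$. Hence, as $\rho\to\infty$,

$$G(w)\to e^{\mu(1-w)},\qquad \mu=\frac{2\kappa x_0}{e^{2x_0}-1}\in[\kappa/4,\kappa].$$

The convergence holds together with the first derivative, uniformly in $x_0$ and $w\in[0,w_+]$. Since $\kappa/4>16$, we can fix $\rho\ge w_+$ such that

$$\begin{gathered}G\le2e^\kappa\ \text{ and }\ G'\le-15G\ \text{ on }[0,w_+],\\ G\ge5W\ \text{ on }[0,\tfrac12],\qquad G\le\tfrac14\ \text{ on }[\tfrac32,w_+].\end{gathered}\tag{2}$$

Next let $q$ be small, put $\nu=\ln(1/q)$, and define

$$r=\Big\lceil\frac1{2\rho q}\Big\rceil,\quad d=\rho r,\quad b=d\Big\lceil\frac\nu{50}\Big\rceil,\quad J=\lceil q^{-0.1}\rceil,\quad D=d\lceil\nu\rceil^2 .$$

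For $p\in[q/K,q]$ we always take $x_0=d\beta$, which lies in $[1/K,1+O(q)]$. Then $\tau=(1-2p)^{d+r}$.

From now on, $O(\cdot)$ and $o(\cdot)$ refer to $q\to0$. They depend only on $K$, and in particular not on the iteration or the position. The size $M$ is large once the ensemble is fixed. Constants in $O_q(\cdot)$ may depend on the ensemble.

### C. The Coupled Ensemble

Let $\mathcal I$ be any unpunctured multi-edge-type ensemble with design rate $R_0>0$ and maximum degree $\Delta$. We call it the *inner ensemble*.

Put $n=2JNb(k+1)/r$. Each position $z=1,\dots,L$ has four classes of VNs, all of them transmitted:

- $N$ *entry keys*;
- $N$ *main keys*;
- $2JNb$ *heavy* VNs;
- $dn+2JNb$ *light* VNs.

Its checks are listed below. All sockets lead to position $z$ unless stated otherwise.

| Check type | Number | Ordinary sockets | Guard sockets |
|---|---|---|---|
| local check | $n$ | $d$ light, $r$ heavy | none |
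| entry gate | $JN$ | $b$ light, $b$ heavy, one entry key | $D$ main keys of position $z-1$ |
| exit gate | $JN$ | $b$ light, $b$ heavy, one main key | $D$ entry keys |
| key check | $3N/D$ | none | $D$ main keys |
| inner check | as in $\mathcal I$ | light and heavy, as in $\mathcal I$ | $D'$ main keys |

The entry gates of position 1 have no guard sockets. This terminates the chain.

The key on the ordinary socket of a gate is its *target*, and each key is the target of $J$ gates. The guard sockets of each check type are spread evenly over their key class.

A heavy VN has $k+1$ sockets on local checks and one on a gate. A light VN has one socket, on either a local check or a gate. In each position, these three kinds of sockets form three edge types. In addition, the light and heavy VNs serve as the VNs of a code from $\mathcal I$, with each VN type of $\mathcal I$ equally frequent in the two classes.

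The *weight* $|c|$ of a guarded check $c$ is its number of guard sockets. Put $\eta_c=e^{-|c|q/(5K)}$. Choose $D'\ge\max(D,\Delta/q^2)$ so large that every VN $v$ satisfies

$$\sum_{\text{edges }(v,c),\ c\text{ guarded}}3\eta_c\deg(c)\le q^{10}.\tag{3}$$

This is possible for two reasons. Checks of weight $D$ have $\eta_c=e^{-\Omega(\nu^2)}$, and the degrees involved are polynomial in $1/q$. The contribution of the inner checks tends to zero as $D'\to\infty$.

The number of VNs per position is $M=\Theta(n/q)$, and $n=\Theta(q^{-0.1}\nu N)$. Each local check and each gate has at least $d$ light VNs of its own, so there are at most $M/d\le2qM$ of them. There are fewer than $qM$ key checks. The design rate is therefore at least $R_0-3q$ for every $L$.

## III. Decoders for the Binary Symmetric Channel

Both decoders use the sum-product rules. On an edge $e$, a VN sends the sum $u_e$ of its channel log-likelihood ratio (LLR) and the messages on its other edges. A check sends $a_e$, where $\tanh(a_e/2)$ is the product of $\tanh(u_{e'}/2)$ over its other edges $e'$.

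### A. Flooding Decoder

At iteration $0$, each $u_e(0)$ is the channel LLR. All messages $a_e(t)$ are computed from the $u_e(t)$, and all $u_e(t+1)$ from the $a_e(t)$. The decision after iteration $t$ is the sign of the channel LLR plus all incoming $a_e(t)$.

### B. Sweep Decoder

All check messages start at zero, and VN messages are always kept up to date. Check messages are updated in four phases.

1. Go through the $2L$ key classes in order: entry keys of position 1, main keys of position 1, and so on. For each class, update the messages from the gates to their targets in that class.
2. Run $T_1$ rounds on the key checks.
3. Run $T_2$ rounds on the messages from inner checks to light and heavy VNs.
4. Update the messages from the entry gates to their targets once more.

### C. Inequivalence of the Two Decoders

**Theorem 1.** *For every $K>1$ there are $q_0>0$ and $C<\infty$ with the following property. Let $q<q_0$, and suppose that DE of the inner ensemble $\mathcal I$ succeeds on the* BSC$(q)$. *Then there is $c_0>0$ such that the ensemble of Section II satisfies the following.*

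*(a) For every $p\le q$ and every $L$, DE succeeds. If $L\le c_0\ln M$, the flooding decoder with a suitable number of iterations has vanishing bit error probability as $M\to\infty$.*

*(b) For Lebesgue-almost every $p\in[q/K,q]$ there is a sequence $\delta_M\to0$ such that, for all $L$ and all $z$ with $C\ln M\le z\le L$,*

$$P\big(\text{after every flooding iteration, position }z\text{ has at least }pM/2\text{ wrong bits}\big)\ge1-\delta_M .$$

*(c) For every $p\in[q/K,q]$ and $\varepsilon>0$ there are $T_1,T_2$ such that the sweep decoder has bit error probability at most $\varepsilon$, for all large $M$ and all $L\le e^{c_0M}$.*

Probabilities are over the code and the noise, and the decoder always uses the true $p$.

By [1], there are $(d_l,d_r,L,w)$ ensembles whose DE succeeds on the BSC$(q)$ and whose design rate is arbitrarily close to the capacity $1-h_2(q)$. Fixing the degrees of their boundary checks to the limiting proportions makes them multi-edge-type ensembles with the same DE and rate. Taking one of them as $\mathcal I$ gives the following.

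**Corollary 2.** *For every $K>1$ and all sufficiently small $q$, there is an SC-LDPC ensemble with design rate at least $1-h_2(q)-4q$ and DE threshold at least $q$ for every $L$, with the following property. For almost every $p\in[q/K,q]$, if $M\to\infty$ and $L/\ln M\to\infty$, the flooding decoder has asymptotic bit error probability at least $p/2$ under every stopping rule.*

Since $4q=o(h_2(q))$, the redundancy of these ensembles is asymptotically optimal.

Parts (a) and (c) are proved in Appendix C. The idea behind (b) is as follows.

If the local checks are overconfident, the heavy VNs become less certain on average, and the local checks are underconfident in the next iteration. The gain of this loop is about $-\mu$. Ahead of the wave, a small deviation therefore grows into an oscillation of period two within $O(\ln M)$ iterations. The oscillation silences almost all gates of the position in every second iteration. To cross the position, the wave would have to pass the entry gates and the exit gates in two consecutive iterations.

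## IV. Mean Evolution During the Decoding Process

In this section, the next one and Appendix B, all messages at a VN are multiplied by the sign of its channel LLR. Every channel LLR then equals $\lambda$. The outputs of a check $c$ acquire the factor $s_c$, which is $-1$ if the received word violates $c$ and $+1$ otherwise.

Define the *load* of $c$ by $X_c=\sum_{e\in c}\varphi(|u_e|)$. Then $|a_e|=\varphi\big(\sum_{e'\ne e}\varphi(|u_{e'}|)\big)$, and $a_e$ has sign $s_c$ if all inputs are positive. Put

$$F_s(x)=e^{-s\varphi(x)}=\tanh(x/2)^s .$$

If $s=\pm1$ has mean $\tau$, then $F_s(x)$ has mean $\psi(x)$.

### A. Properties of a Typical Position

For a vector $f$ indexed by the local checks of a position, let $\bar f$ be its mean, $\|f\|_1$ the mean of $|f|$, and $\|f\|$ its root mean square. Define

$$\Phi_c(f)=\frac1r\sum_{\text{heavy edges }(v,c)}\ \prod_{\text{other local edges }(v,c')}f_{c'} .$$

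Put $m=q^{0.1}N$ and $\sigma=\lceil q^{1.25}n\rceil$. Note that $D\sigma=O(q^{0.15}\nu^3N)\le m/8$.

**Lemma 3.** *Fix $p\in[q/K,q]$. With probability $1-O_q(M^{-1/2})$, a given position has the following properties.*

**(P1)** *For all $f,f'$ with entries $O(1)$,*
$$\|\Phi(f)-\bar f^k\|_1=O(q^{1/2}),\qquad \|\Phi(f)-\Phi(f')-(\bar f^k-\bar f'^{\,k})\|=o(1)\|f-f'\| .$$

**(P2)** *Let $U$ be a set of checks guarded by one key class of the position, with total weight in $[m,3m]$. Then at most $m/8$ guard edges of $U$ share their key with another guard edge of $U$.*

**(P3)** *The mean of $s_c$ over the local checks is within $q$ of $\tau$.*

**(P4)** *Let $w\in[0,\frac12]$ be a multiple of $q$, and let $Z$ be a set of at most $2q^{0.4}n$ local checks. For a heavy VN $v$, let $\omega(v)$ be the product of $F_{s_c}(x(w))\mathbf 1\{c\notin Z\}$ over its $k+1$ local edges $(v,c)$. For every such $w$ and $Z$, all but $\sigma$ gates have an average of $\omega$ over their heavy VNs that is at least the overall average minus 1.*

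The proof is in Appendix A.

### B. Guarded Checks

A message from a key is *loud* if its magnitude exceeds $\lambda+1$. A guarded check is *open* at iteration $t$ if at least half of its guard messages are loud. Otherwise it is *locked*.

We have $\varphi(\lambda+1)\ge0.7q/K$. So at a locked check, the product of $|\tanh(u_e/2)|$ over all edges except any two is at most $\eta_c$. Its outputs then have magnitude at most $3\eta_c$, and their partial derivatives have magnitude at most $\eta_c$. By (3), a VN receives at most $q^{10}$ in total from locked checks.

A message is *weak* if its magnitude is at most $q^7$. A key has fewer than $q^{-2}$ edges on gates, so its weak gate messages total at most $q^5$.

A key class is *contained* at iteration $t$ if the open checks guarded by it have total weight less than $m$. No check is open at iteration 0.

**Lemma 4.** *Consider a key class satisfying (P2). Let $\mathcal O$ be a set of checks guarded by it, of total weight less than $m$, and let $E$ be a set of at most $m/8$ of its keys. Suppose that at iteration $t$, each key outside $E$ receives total magnitude at most 1 on the edges that are not guard edges of $\mathcal O$. Then the class is contained at iteration $t+1$.*

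*Proof.* Otherwise, choose a set $\mathcal O'$ of checks open at iteration $t+1$, with total weight in $[m,2m]$. At least $m/2$ guard edges of $\mathcal O'$ are loud. The key of such an edge lies in $E$ or has another guard edge in $\mathcal O$.

Put $U=\mathcal O\cup\mathcal O'$. Each of these loud edges either shares its key with another guard edge of $U$, or is the only guard edge of $U$ at a key of $E$. By (P2) there are at most $m/8+m/8$ of them, a contradiction. ∎

### C. The Local Checks

Put $A=\varphi(1/(10K))$. If at least half of the light inputs of a local check have magnitude at most $\lambda+1$, then its outputs have magnitude at most $A$. For a gate, the same condition bounds the outputs by $\varphi(\nu/(500K))=o(1)$.

A local check is *clean* at iteration $t$ if its light inputs are within $q$ of $\lambda$ and its heavy inputs are within $kA+1$ of $\lambda$. Define

$$f_c(t)=\begin{cases}F_{s_c}(X_c(t)),&c\text{ clean},\\1,&\text{otherwise},\end{cases}\qquad w(0)=1,\qquad w(t+1)=\overline{f(t)}^{\,k}.$$

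A clean check has $1/(2K)\le X_c=O(1)$, and each term of its load is $O(q)$. Hence $f_c=O(1)$, and $e^{-a_e}=f_c(1+O(q))$ on all its edges.

**Lemma 5.** *Suppose that a position satisfies (P1)–(P4), and that its main keys are contained at iterations $0,\dots,t$. Then:*

1. *After iteration $t$, at most $5q^2m+2N$ decisions in the position differ from the received bits.*
2. *For $j\le t+1$, we have $w(j+1)=G(w(j))+o(1)$ and $w(j+1)\in[0,w_+]$. This uses only (P1) and (P3).*
3. *If $w(t)\le\frac12$, then at iteration $t+1$ all but $\sigma$ gates of the position send only weak messages to keys.*

*Proof.* For $j\le t$, let $S_0(j)$ be the set of light and heavy VNs on inner checks that are open at iteration $j$. Put $S_0(-1)=\emptyset$. Then $|S_0(j)|\le m\Delta/D'\le q^2m$. At iteration $j$, a light VN outside $S_0(j-1)$ sends a message within $q$ of $\lambda$ to its local check or gate.

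Call a local check or gate *damaged* at iteration $j$ if at least half of its light VNs lie in $S_0(j-1)$. Let $S(j)$ consist of $S_0(j)$ and the light and heavy VNs of all damaged checks. These checks have disjoint sets of light VNs, and no more heavy VNs than light ones. So $|S(j)|\le5q^2m$.

At iteration $j$, a light or heavy VN outside $S(j)$ receives magnitude at most $A$ on each local edge, $o(1)$ on its gate edge, and $q^{10}$ in total on its inner edges. As $\lambda\to\infty$, its decision equals the received bit. This proves 1.

It also follows that only $O(q^2m)$ local checks are not clean at any iteration up to $t+1$. Consider the local checks $c$ that have no neighbor in $S(j)$ and whose heavy neighbors have only clean local checks at iteration $j$. This excludes $O(q^2mr)=O(qn)$ checks. Each remaining $c$ is clean at iteration $j+1$. Since $\varphi(\lambda+y)=\beta e^{-y}(1+o(1))$ for $y=O(1)$, it satisfies

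$$X_c(j+1)=x\big(\Phi_c(f(j))\big)+o(1).$$

By (P1) and Markov's inequality, $|\Phi_c(f(j))-w(j+1)|\le q^{0.05}$ for all but $O(q^{0.45}n)$ checks.

Thus, at every iteration $j\le t+1$, all but $q^{0.4}n$ local checks are *regular*: they are clean and have $X_c(j)=x(w(j))+o(1)$. For $j=0$ this is immediate. By (P3), $\overline{f(j)}=\psi(x(w(j)))+o(1)$. Taking the $k$th power and using (2) proves 2.

For 3, round $w(t)$ down to a multiple $w$ of $q$. Let $Z$ consist of the irregular checks at iteration $t$, together with one local check of each heavy VN in $S(t)$. At iteration $t+1$, a heavy VN with no edge to $Z$ sends its gate a message $u$ with $\varphi(u)=\beta(\omega(v)+o(1))$. All other heavy VNs have $\omega(v)=0$.

Put $\tilde f_c=F_{s_c}(x(w))\mathbf 1\{c\notin Z\}$. The overall average of $\omega$ is the mean of $\tilde f_c\Phi_c(\tilde f)$. By (P1) and (P3), this equals $\psi(x(w))^{k+1}+o(1)$. It is at least $5W-o(1)$, by (2) and because $\psi(x(w))\ge1$.

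By (P4), the heavy VNs contribute at least $Wb\beta\ge8\nu$ to the load of all but $\sigma$ gates. The messages from these gates to keys have magnitude at most $\varphi(8\nu)\le q^7$. ∎

## V. The Failure Probability

### A. Blocking of the Wave

We say that a position *escapes* at iteration $t$ if $w(t)\notin(\frac12,\frac32)$.

**Lemma 6.** *Let positions $z_*,\dots,z$ satisfy (P1)–(P4). Suppose that $z_*$ escapes at iteration $t_0$, and that no check guarded by its keys is open up to iteration $t_0+2$. Then the main keys of positions $z_*,\dots,z$ are contained at all iterations.*

*Proof.* First consider position $z_*$. Assume that its main keys are contained up to an iteration $t\ge t_0+2$. By Lemma 5 and (2), $w(j)$ alternates between $[0,\frac12]$ and $[\frac32,w_+]$ for $t_0\le j\le t$. So one of the following holds.

- **$w(t-1)\le\frac12$.** At iteration $t$, all but $\sigma$ exit gates send weak messages to their targets.
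- **$w(t-2)\le\frac12$.** At iteration $t-1$, all but $\sigma$ gates of the position send weak messages to keys. The entry keys have no other neighbors. Apply Lemma 4 with $\mathcal O=\emptyset$, letting $E$ be the set of at most $D\sigma$ entry keys on the exceptional gates. The entry keys are then contained at iteration $t$, so fewer than $m/D$ exit gates are open.

In both cases, at most $m/8$ main keys receive a non-weak message from an exit gate at iteration $t$. Let $E$ be the set of these keys, and let $\mathcal O$ be the set of open checks guarded by the main keys. Lemma 4 gives containment at iteration $t+1$, which completes the induction.

Now suppose that some key class is contained at all iterations. Then at each iteration, fewer than $m/D$ of the gates with targets in the next class are open. By Lemma 4 and induction on $t$, that class is also contained at all iterations. Repeating this reaches position $z$. ∎

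The lemma makes no assumption on the messages that arrive from positions before $z_*$. These positions may be perfectly decoded.

### B. Instability Ahead of the Wave

An *isolated segment* consists of consecutive positions, relabeled $-\ell,\dots,\ell$, without the rest of the chain and without the entry gates of its first position. Every check adjacent to a key is then guarded. By (3) and induction, all guarded checks are locked and all local checks are clean at every iteration.

We fix the graph and the error pattern, and vary only the value of $p$ used by the decoder.

**Lemma 7.** *There is a constant $C_1=O(1)$ with the following property. Let an isolated segment satisfy (P1) at every position. Let $p,p'\in[q/K,q]$ both satisfy (P3) at every position, for the same error pattern. Suppose that, with either value, no position $|z|\le C_1T$ escapes at an iteration $t\le T$. Then $|p-p'|\le3\cdot2^{-T}$.*

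The proof is in Appendix B.

### C. Proof of Theorem 1(b)

Put $T=\lceil4\log_2M\rceil$ and $\ell=\lceil C_1T\rceil+T+4$. Choose $C$ so that $2\ell+1\le C\ln M$.

For $z\ge C\ln M$, form the isolated segment on positions $z-2\ell,\dots,z$. Its law does not depend on $z$ or $L$. Let $e_M(p)$ be the probability that (P1) and (P3) hold throughout the segment, but no position within $C_1T$ of its center escapes by iteration $T$.

For a fixed graph and error pattern, Lemma 7 confines the values of $p$ for which this happens to an interval of length $3\cdot2^{-T}$. The segment has $N_0=(2\ell+1)M$ bits. Grouping error patterns by Hamming weight gives the usual bound on the Shtarkov sum [16]:

$$\sum_{\text{patterns}}\max_pP_p(\text{pattern})=\sum_{j=0}^{N_0}\max_p\binom{N_0}jp^j(1-p)^{N_0-j}\le N_0+1 .$$

Hence, for large $M$,

$$\int_{q/K}^qe_M(p)\,dp\le3\cdot2^{-T}(N_0+1)\le M^{-2}.$$

This is summable in $M$. So $e_M(p)\to0$ for almost every $p$.

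With probability $1-e_M(p)-O_q(M^{-1/2}\ln M)$, all positions of the segment satisfy (P1)–(P4), and some position $z_*$ within $C_1T$ of the center escapes by iteration $T$. This position is at distance at least $T+4$ from both ends. Influence travels at most one position per iteration. So up to iteration $T+2$, the VNs of $z_*$ send the same messages in the full chain as in the isolated segment.

Lemma 6 therefore applies to the full chain. By Lemma 5, after every iteration at most $5q^2m+2N=O(q^{1.1}M)$ decisions in position $z$ differ from the received bits. This is less than $pM/10$. With probability tending to one, the channel flips at least $0.9pM$ bits of that position. ∎

## VI. Summary and Conclusions

On the BSC, DE does not determine the threshold of flooding BP for long coupled chains. For the capacity-approaching ensembles constructed here, and for almost every noise level in an arbitrarily wide multiplicative range below the DE threshold, flooding decodes $\Theta(\ln M)$ positions. Another order of the same updates decodes $e^{\Omega(M)}$ positions.

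An extension of the scaling law (1) to noisy channels therefore needs an additional hypothesis. The proof suggests a natural one: stability of the recursion against perturbations that violate the symmetry of the message densities. Whether such a threshold loss occurs for the regular $(l,r,L)$ ensembles, on the Gaussian channel, or with damping is not settled here.

## Appendix A. Properties of the Random Graph

This appendix proves Lemma 3. We use the following form of Azuma's inequality [17]. Consider a function of a uniform permutation of $j$ elements that changes by at most $\gamma$ under a transposition. It deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-\varepsilon^2/(2j\gamma^2)}$.

*a) Mixing for bounded vectors.* Let $c_{v,j}$, with $j$ taken modulo $k+1$, be the local checks of a heavy VN $v$. Put

$$\mathcal T(f^0,\dots,f^k)=\frac1{nr}\sum_v\sum_j\prod_{i=0}^kf^i_{c_{v,j+i}} .$$

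The mean of $g_c\Phi_c(f)$ equals $\mathcal T(g,f,\dots,f)$.

For fixed vectors with entries $\pm1$, the expectation of $\mathcal T$ is $\prod_i\overline{f^i}+O(1/n)$. A transposition changes $\mathcal T$ by at most $4(k+1)/(nr)$. Apply Azuma's inequality, a union bound over the $2^{(k+1)n}$ choices of signs, and multilinearity. With probability at least $1-e^{-n}$, all vectors satisfy

$$\Big|\mathcal T(f^0,\dots,f^k)-\prod_i\overline{f^i}\Big|\le O(q^{1/2})\prod_i\|f^i\|_\infty .\tag{4}$$

Choosing $g$ to be the sign of $\Phi(f)-\bar f^k$ gives the first part of (P1).

*b) Small sets.* Put $\alpha=q^{0.01}$. We claim that every set of $j\le q^{0.1}n$ local checks has at most $\alpha rj$ heavy sockets that share a VN with another socket of the set.

Expose the $rj$ sockets one at a time. Each hits a previously hit VN with conditional probability at most $2kj/n$. A violation needs $\alpha rj/2$ such hits. Its probability is at most

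$$\big(4ekj/(\alpha n)\big)^{\alpha rj/2}\le(j/n)^{4j}.$$

There are at most $(n/j)^{2j}$ sets of size $j$, so the claim fails with probability $O(n^{-2})$.

Let $\mathcal B(g,h)$ denote $\mathcal T$ with $g$ and $h$ in two distinct slots and the all-one vector in the others. Suppose that $g,h$ are supported on a set $Z$ with $|Z|\le q^{0.1}n$. Form a multigraph on $Z$ with one edge for each pair of sockets on a common heavy VN.

By the claim, every induced subgraph has average degree at most $k\alpha r$. Repeatedly removing a vertex of minimum degree gives an orientation with out-degrees at most $k\alpha r$. The in-degrees are at most $kr$. By Cauchy–Schwarz,

$$\mathcal B(|g|,|h|)\le2k\sqrt\alpha\,\|g\|\|h\| .\tag{5}$$

*c) The second part of (P1).* We separate small and large entries, in the spirit of [18]. Let $\|g\|=\|h\|=1$, let the other arguments of $\mathcal T$ have entries $O(1)$, and put $B=q^{-0.06}$.

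Let $g_1,h_1$ keep only the entries of magnitude above $B^2$. Then $\|g_1\|_1,\|h_1\|_1\le B^{-2}$. For $g-g_1$ and $h-h_1$, the error in (4) is $O(q^{1/2}B^4)=o(1)$. Restoring $g_1$ and $h_1$ changes the product of the means by $o(1)$. It changes $\mathcal T$ by

$$O\big(\mathcal B(|g_1|,|h|)+\mathcal B(|g|,|h_1|)\big).$$

The set where $|g|$ or $|h|$ exceeds $B$ has size at most $2q^{0.12}n$. Splitting $h$ at level $B$ and using (5) gives

$$\mathcal B(|g_1|,|h|)\le B\|g_1\|_1+2k\sqrt\alpha=o(1).$$

The other term is bounded in the same way. So $\mathcal T$ differs from the product of the means by $o(1)\|g\|\|h\|$. Telescope $\Phi(f)-\Phi(f')$ over its $k$ factors, with $h=f-f'$, and maximize over $g$. This proves (P1).

*d) Property (P2).* Expose the at most $3m$ guard edges of $U$ one at a time. Each hits a previously hit key with conditional probability at most $3m/(N-3m)\le6q^{0.1}$. A violation needs $m/16$ such hits. Its probability is at most $2^{3m}(6q^{0.1})^{m/16}\le e^{-m}$.

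The set $U$ consists of at most $3m/D$ out of at most $2M$ checks. So there are $e^{O(\nu m/D)}\le e^{m/2}$ choices for it.

*e) Property (P3).* The expected number of local checks with parallel edges is $O_q(1)$. Every other local check has $\mathbb E s_c=(1-2p)^{d+r}=\tau$. Given the graph, each $s_c$ is independent of all but $kr$ others. So $\mathbb E|\bar s-\tau|=O_q(n^{-1/2})$, and Markov's inequality applies.

*f) Property (P4).* Condition on the local edges and the noise. The assignment of heavy VNs to gates is still uniform, and $\omega=O(1)$.

Fix $w$, $Z$ and a set of $\sigma$ gates. By Hoeffding's inequality for sampling without replacement [19], all these gates violate the bound with probability $e^{-\Omega(\sigma b)}$. There are at most $q^{-1}e^{q^{0.3}n}$ pairs $(w,Z)$ and $e^{O(\nu\sigma)}$ sets of gates. Since $\sigma b\ge q^{0.25}n/2$ and $\nu=o(b)$, the union bound is exponentially small in $n$. ∎

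## Appendix B. Instability of the Mean Evolution

This appendix proves Lemma 7. Assume $p\ne p'$. Primes mark the run with $p'$, and $\delta$ denotes the difference between the two runs. Put $\xi_z(t)=x(w_z(t))$ and

$$H(t)=\max_{j\le t}\max_z2^{-|z|}|\delta\xi_z(j)|,\qquad H_z(t)=2^{|z|}H(t).$$

Since $H(0)=(d+r)|\delta\beta|$, we have $|\delta p|\le|\delta x_0|\le H(0)$ and $|\delta\lambda|=O(H(0))$. By (P3), $\delta\tau$ and $\delta x_0$ are $O(q)$. By Lemma 5, all values of $w$ lie in $[0,w_+]$, so $H(t)\le3$.

*a) Differences are nearly constant across local checks.* Let

$$U_z(t)^2=\frac1n\sum_{v\text{ in position }z}\ \max_{e\text{ at }v}|\delta u_e(t)|^2 .$$

We prove by induction that, for all $z$,

$$\|\delta X_z(t)\|\le2H_z(t),\qquad U_z(t)\le q^{-0.6}H_z(t).\tag{6}$$

This holds at $t=0$, because $M/n=O(1/q)$. Assume (6) at iteration $t$.

Let $y_v$ be the sum of $|\delta a_e(t)|$ over the edges from guarded checks to $v$. Put $Y_z^2=n^{-1}\sum_vy_v^2$, summed over position $z$. The derivative bound $\eta_c$ holds on the line segment between the two runs. So the vector $(y_v)$ is at most a symmetric nonnegative matrix applied to the vector $(\max_e|\delta u_e|)_v$. By (3), this matrix has row sums, and hence norm, at most $q^{10}$. Therefore

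$$Y_z\le q^{10}(U_{z-1}+U_z+U_{z+1})\le qH_z(t).$$

We now drop the index $z$. On a local edge $e=(v,c)$ we have $e^{-a_e}=F_{s_c}(X_c-\varphi(u_e))$, and both $\varphi(u_e)$ and $\varphi'(u_e)$ are $O(q)$. So $e^{-a_e}/f_c=1+O(q)$, and this ratio differs between the runs by $O(q)(|\delta X_c|+|\delta u_e|)$. The expansion of $\varphi$ then gives

$$\varphi(u_e(t+1))=\beta\,Q_e\prod_{e'=(v,c')}f_{c'}(t),$$

where $e'$ runs over the other local edges of $v$. Here $Q_e=1+O(q)$ and

$$|\delta Q_e|=O(y_v)+O(q)\Big(|\delta\lambda|+\sum_{e'}\big(|\delta X_{c'}(t)|+|\delta u_{e'}(t)|\big)\Big).$$

Sum over the $O(1/q)$ edges of $c$. Each local check occurs $O(1/q)$ times in the role of $c'$, so Cauchy–Schwarz gives

$$X(t+1)=x\big(\Phi(f(t))\big)+\mathrm{err},\tag{7}$$

where $\|\mathrm{err}\|=O(q)$ and

$$\|\delta\,\mathrm{err}\|=O(q)\big(|\delta\lambda|+\|\delta X(t)\|+U(t)\big)+O(Y)=o(1)H_z(t).$$

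Write $\Phi=\Phi(f(t))$ and $w=w(t+1)$. Then

$$\delta[x(\Phi)]-\delta\xi(t+1)=\frac{\delta x_0}\rho(\Phi-w)+\frac{x_0'}\rho(\delta\Phi-\delta w).$$

Apply the second part of (P1) to the pairs $(f,0)$ and $(f,f')$, noting that $\|\delta f\|=O(\|\delta X\|)$. Together with (7), this gives

$$\|X(t+1)-\xi(t+1)\|=o(1),\qquad\|\delta X(t+1)-\delta\xi(t+1)\|=o(1)H_z(t),\tag{8}$$

where the first bound holds in both runs. The VN rule also gives

$$U(t+1)\le O(q^{-1/2})\big(|\delta\lambda|+\|\delta X(t)\|\big)+O(q)U(t)+Y=O(q^{-1/2})H_z(t).$$

This proves (6) at iteration $t+1$. None of the constants depends on $t$. At iteration 0, the two norms in (8) vanish.

*b) The scalar recursion.* We have $\delta f_c(t)=\gamma_c\,\delta X_c(t)$, where $\gamma_c$ is the average of $F'_{s_c}$ between $X'_c(t)$ and $X_c(t)$. By (8), replacing these endpoints by $\xi'(t)$ and $\xi(t)$ changes $\gamma$ by $o(1)$ in norm. Using (8) again and (P3),

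$$\delta\overline{f(t)}=\psi(\xi(t))-\psi(\xi'(t))+o(1)H_z(t).$$

Here and below, $\psi$, $x(\cdot)$ and $G$ are those of the first run. Also $\bar f=\psi(\xi)+o(1)$ and $\bar f'=\psi(\xi')+o(1)$. Put $\Gamma(\xi)=x(\psi(\xi)^k)$. Factoring the difference of $k$th powers yields

$$\big|\delta\xi_z(t+1)-\big(\Gamma(\xi_z(t))-\Gamma(\xi'_z(t))\big)\big|\le2|\delta x_0|+o(1)H_z(t),\tag{9}$$

where we used $1+w_+/\rho\le2$.

The whole argument also holds with the weights $2^{-|z|}$ replaced by 1. Since $\Gamma'=O(1)$, it then gives $|\delta\xi_z(t)|\le2^{C_1t}H(0)$ for some $C_1=O(1)$. As $H(t)\ge H(0)$, the maximum defining $H(t)$ is attained at a position with $|z|\le C_1t$.

*c) Growth.* Let $t<T$, and suppose that $H(t)=2^{-|z|}|\delta\xi_z(t)|$. This holds for $t=0$.

Position $z$ does not escape at iteration $t$ or $t+1$ in either run. Write $\xi'_z(t)=x(\tilde w)$, so that $\tilde w=w'_z(t)+O(q)$. By Lemma 5, $G\ge\frac12-o(1)$ at both $w_z(t)$ and $\tilde w$. By (2), $G$ is decreasing, and so $G'\le-6$ between these two points.

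Since $\Gamma'(x(w))=G'(w)$ and $|\delta x_0|\le H_z(t)=|\delta\xi_z(t)|$, inequality (9) gives

$$|\delta\xi_z(t+1)|\ge(6-2-o(1))\,|\delta\xi_z(t)| .$$

So $H(t+1)\ge2H(t)$, and the new maximum is attained at iteration $t+1$. By induction, $2^T|\delta p|\le H(T)\le3$. ∎

## Appendix C. Density Evolution and the Sweep Decoder

This appendix proves parts (c) and (a) of Theorem 1. We assume the all-zero codeword and use the original LLRs.

The output $a$ of a check with inputs $u_j$ satisfies

$$e^{-a/2}\le\sum_je^{-u_j/2}.\tag{10}$$

Indeed, if some $u_j\le0$, then $a\ge u_j$. Otherwise $e^{-a}=\tanh\big(\frac12\sum_j\varphi(u_j)\big)\le\sum_je^{-u_j}$. No symmetry of the message densities is needed.

*a) Phase 1.* Put $\zeta=q^5$. Call a key class *reliable* if, after its update, the average of $e^{-u/2}$ over the LLRs $u$ of its keys is at most $\zeta$. Condition on the earlier classes, and suppose that the preceding one is reliable.

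A gate sends its target a message $a$ with $\tanh(a/2)=\pm\theta\tanh(u_*/2)$. Here $u_*$ combines the guard inputs by the check rule, with $u_*=\infty$ for the first class, and

$$\theta=(1-2p)^{2b}\in[q^{0.04}/10,\ 1/4].$$

The sign is $+$ with probability $(1+\theta)/2$. It is independent of the earlier classes and of the other gates, because different gates use disjoint light and heavy VNs.

The function $y\mapsto\sqrt{(1-y)/(1+y)}$ is 2-Lipschitz for $|y|\le\frac14$, and $1-\tanh(u_*/2)\le e^{-u_*/2}$. For independently sampled guard keys, (10) therefore gives

$$\mathbb E\,e^{-a/2}\le\sqrt{1-\theta^2}+D\zeta\le1-\theta^2/4 .$$

The LLR $u$ of a target is its channel LLR plus $J$ such messages. So

$$\mathbb E\,e^{-u/2}\le e^{-J\theta^2/4}\le e^{-q^{-0.02}/400}\le\zeta/3 .$$

Sampling the guard sockets without replacement changes this by $O_q(1/M)$.

All these LLRs have magnitude at most $\lambda+J$. One noise bit or one transposition affects at most two keys. By Azuma's inequality, the new class is reliable with probability at least $1-e^{-2c_0M}$, for some $c_0>0$ and all large $M$. So for $L\le e^{c_0M}$, all $2L$ classes are reliable with probability tending to one.

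*b) Phases 2–4.* The edges of the key checks and inner checks are independent of Phase 1. For fixed $T_1$ and $T_2$, the relevant neighborhoods are trees with probability $1-o_M(1)$, uniformly in the position.

In Phase 2, let $\zeta_j$ be the mean of $e^{-u/2}$ for the key messages on this tree after $j$ rounds. By (10), $\zeta_{j+1}\le\zeta(D\zeta_j)^2$, and $\zeta_0\le\zeta$. So $\zeta_j\to0$. The LLR of a uniformly chosen main key thus tends to $+\infty$ in probability, as $M\to\infty$ and then $T_1\to\infty$.

For fixed $T_2$, a bit in Phase 3 depends on boundedly many guard keys, each of them uniformly distributed. When their LLRs tend to $+\infty$, the updates converge to those of the inner ensemble. DE of that ensemble succeeds for $p\le q$, by degradation. So the light and heavy LLRs tend to $+\infty$ in probability as $T_2\to\infty$.

All inputs of a typical entry gate are then large and positive, and Phase 4 decodes the entry keys. Choosing first $T_2$ and then $T_1$ proves (c).

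*c) Density evolution.* A decision of the sweep decoder depends only on the neighborhood of depth $t=2L+T_1+T_2+1$. For fixed $L$, this neighborhood is a tree with probability tending to one. On a tree, flooding BP is the optimal estimator given the neighborhood [15].

So at $p=q$, the DE error probability after $t$ iterations is at most $\varepsilon$, with $T_1$ and $T_2$ independent of $L$. The case $p<q$ follows by degradation.

Finally, decrease $c_0$ if necessary. For $L\le c_0\ln M$ and large $M$, the neighborhood then has at most $M^{1/4}$ edges. Its law differs from that of the DE tree by $O_q(M^{-1/2})$ in total variation. This proves (a). ∎
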